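# Gathering a Swarm of Particles in Any Polyomino with $\mathcal O(nD)$ Uniform Commands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a swarm of small particles in a known planar polyomino, possibly with holes. Each command moves all unblocked particles by one unit in the same direction, and particles that meet are merged. The task, motivated by targeted drug delivery, is to bring the whole swarm to one target pixel. For a polyomino with $n$ pixels, $k$ convex corners, and diameter $D$, the best known guarantees are $\mathcal O(kD^2)$ commands, by merging pairs of particles, and $\mathcal O(n^2)$ commands, by Kari's theorem on Eulerian automata.

We prove that $45(n-1)D$ commands always suffice, for every target and without knowledge of the initial positions. Such a sequence can be computed in time polynomial in $n$. In terms of the diameter alone, the guarantee drops from $\mathcal O(D^4)$ to $\mathcal O(D^3)$. The key step is to show that the particle distributions obtained from the completely filled polyomino by $\mathcal O(D)$ commands span the space of all distributions. The order of this length is best possible. Whether $\mathcal O(nD)$ is tight remains open.

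## 1 Introduction

Drug-carrying particles that fit through capillaries have no room for a motor or a controller. They can be moved by an external field, but such a field pushes all of them in the same direction. Only collisions with the vessel walls can change their relative positions, and thereby concentrate them at a tumor.

Becker et al. [1] study this task in polyominoes. They show that finding a shortest gathering sequence is NP-hard, which makes worst-case guarantees the natural goal. Their guarantee is $\mathcal O(kD)$ commands without holes and $\mathcal O(kD^2)$ commands in general. Both bounds come from merging one pair of particles at a time, and holes raise their bound for one merge from $D$ to $\mathcal O(D^2)$. In a finely branched environment, $k$ is proportional to the number of pixels, so this price is paid very often.

We study the following version of the task.

> **Oblivious Gathering**
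>
> **Given:** A polyomino $P$ and a target pixel $q\in P$.
>
> **Task:** Find a short command sequence that moves a particle from every pixel of $P$ to $q$.

We show that $\mathcal O(D)$ commands per pixel suffice, no matter how many holes there are.

### 1.1 Related work.

Mahadev et al. [5] introduced the model and obtained a polynomial bound by letting one particle chase another. Gathering a completely filled polyomino is the same as localizing a sensorless robot in a known map; see O'Kane and LaValle [6] for a related continuous problem. Fekete et al. [3] connect uniform control with synchronizing automata. Their results concern the *full tilt* model, in which particles slide until they are blocked. For unit steps, they quote the $\mathcal O(kD^2)$ bound of [1].

In the language of automata, a gathering sequence is a reset word; see Volkov [10] for a survey. Kari [4] proved that every synchronizing $n$-state automaton with an Eulerian transition graph has a reset word of length at most $(n-1)(n-2)+1$. The automaton of a polyomino is Eulerian, so we regard $\mathcal O(n^2)$ as known. Szykuła [8] recently improved Kari's bound in a lower-order term, and general Eulerian automata can require quadratic length [9].

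We use Kari's extension method, which builds the sequence backwards. Its reduction to a question about linear spans is standard; see also Steinberg [7] and Berlinkov and Szykuła [2]. Kari answers that question by counting dimensions, which gives sequences of length up to $n-1$. The new part of this paper is a geometric argument that gives length $\mathcal O(D)$.

### 1.2 Preliminaries.

A *polyomino* is a finite, edge-connected set $P\subset\mathbb Z^2$ of $n\ge2$ *pixels*. Positions in $P$ are *free* and all others are *blocked*. The *diameter* $D$ is the largest shortest-path distance within $P$. Note that $n\le(D+1)^2$.

We identify the *commands* $r,u,l,d$ with the vectors $(1,0),(0,1),(-1,0),(0,-1)$, and write $\bar a$ for the command opposite to $a$. Command $a$ moves a particle from $p$ to $p\cdot a$, which is $p+a$ if that position is free, and $p$ otherwise. Sequences are applied from left to right. For a sequence $w$ and a set $S\subseteq P$, let $w^{-1}(S)=\{p\in P: p\cdot w\in S\}$. The sequence $w$ *gathers $P$ at $q$* if $w^{-1}(\{q\})=P$.

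Let $\mathbb R^P$ have one basis vector $[p]$ for each pixel. Sequences act linearly by $[p]w=[p\cdot w]$. The completely filled polyomino is
$$\mu=\sum_{p\in P}[p].$$
The *distribution* $\mu w$ records how many of the $n$ particles lie on each pixel after $w$.

A *program* is a formal real linear combination of command sequences. Its *length* is the length of its longest sequence. We write $1$ for the empty sequence and multiply programs by concatenation. For example, $[p](1-r)u=[p\cdot u]-[p\cdot ru]$. Programs are only a tool for the analysis. The sequences that we finally apply consist of ordinary commands.

### 1.3 Our Contribution.

All results hold for arbitrary planar polyominoes, with or without holes.

- The distributions $\mu w$ with $|w|\le45D$ span $\mathbb R^P$ (Theorem 7).
- For every target, there is a gathering sequence of length at most $45(n-1)D$, computable in time polynomial in $n$ (Theorem 9). For $k\in\Theta(n)$, this is the $\mathcal O(kD)$ guarantee that [1] gives only without holes. For mazes with $n,k\in\Theta(D^2)$, it improves both known bounds by a factor of order $D$.
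- Together with a short additional argument, we obtain the bound $\mathcal O(D\min\{n,k^2\})$, which is never asymptotically worse than $\mathcal O(kD^2)$ or $\mathcal O(n^2)$ (Corollary 11).

## 2 Steering a lowest particle

The *level* of a position $(x,y)$ is $h(x,y)=x+y$. Suppose for a moment that every particle that hits a wall disappears. If we then steered a lowest particle to a highest pixel, all particles that started on higher levels would have to disappear. Real particles lag behind instead. In this section, we construct programs in which the lagging particles cancel out.

A program $A$ is a *$j$-lift* if, for **every** pixel $t$, the vector $[t]A$ is zero below level $h(t)+j$ and nonnegative on that level. Nothing is required on higher levels. The lift *carries $t$ to $t'$* if the part of $[t]A$ on level $h(t)+j$ is a positive multiple of $[t']$.

Lifts can be composed. If a $j$-lift $A$ carries $t$ to $t'$ and a $j'$-lift $A'$ carries $t'$ to $t''$, then $AA'$ is a $(j+j')$-lift that carries $t$ to $t''$. Indeed, for any pixel $s$, the terms of $[s]A$ above level $h(s)+j$ contribute to $[s]AA'$ only above level $h(s)+j+j'$.

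Exchanging the two coordinates preserves levels. Thus each statement in this section has a *transposed* version, with $r\leftrightarrow u$ and $l\leftrightarrow d$.

### 2.1 Local moves

Consider the three *tests*
$$T_1=1-u,\qquad T_2=(1-u)ud,\qquad T_3=(d-1)u.$$
A pixel $s$ is *active* for $T_1$ if $s+u$ is free, for $T_2$ if $s+u$ and $s+2u$ are free, and for $T_3$ if $s+u$ and $s+d$ are free. For each test $T$, direct evaluation gives
$$[s]T=\begin{cases}[s]-[s+u]&\text{if $s$ is active},\\ 0&\text{otherwise.}\end{cases}$$

**Lemma 1.** *Let $t\in P$.*

*(a) If $a\in\{l,d\}$ and $t+a$ is free, a lift of length $1$ carries $t$ to $t+a$.*

*(b) If $a\in\{r,u\}$ and $t+a$, $t+2a$ are free, a lift of length $2$ carries $t$ to $t+a$.*

*(c) If, for some test $T$, the pixel $t$ is inactive and $t+r$ is free and active, a lift carries $t$ to $t+r$. Its length is at most $4$, $10$, and $7$ for $T_1$, $T_2$, and $T_3$, respectively.*

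*Proof.* For (a), the command $a$ is a $(-1)$-lift.

For (b), the program $(1-a)a$ maps any $[t]$ to $[t+a]-[t+2a]$ if both positions are free, and to $0$ otherwise. So it is a $1$-lift.

For (c), let $A=(1-T)^2(r-1)T$, and let $t$ be any pixel. The program $1-T$ moves an active pixel up by one and fixes an inactive pixel. Hence $[t](1-T)^2=[s]$, where either $s=t+2u$, or $s\in\{t,t+u\}$ is inactive. We have
$$[t]A=[s\cdot r]T-[s]T.$$
If $s=t+2u$, this vector is supported on levels at least $h(t)+2$. If $s$ is inactive, it equals $[s+r]-[s+r+u]$ when $s+r$ is free and active, and $0$ otherwise. Thus $A$ is a $1$-lift, and under the hypothesis of (c) it carries $t$ to $t+r$. ∎

One more move is needed: stepping to the right and then down, around an obstacle.

**Lemma 2.** *Let $t\in P$. If $t+r$ and $t+r+d$ are free and $t+d$ is blocked, a lift of length at most $10$ carries $t$ to $t+r+d$.*

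*Proof.* For any pixel $t$, we name the nearby positions as in Figure 1 and measure levels relative to $t$.

```
     positions              levels

     t   p                  0   1
     z   c   e   f         -1   0   1   2
```
**Figure 1.** Here $p=t+r$, $z=t+d$, $c=z+r$, $e=z+2r$, and $f=z+3r$.

Suppose that $t$ satisfies the hypothesis. If $p+r$ is free, Lemma 1(b) carries $t$ to $p$. If $p+u$ is free, Lemma 1(c) with $T_3$ does so. In both situations we finish with the command $d$. So assume that $p+r$ and $p+u$ are blocked.

We distinguish three cases according to $e$ and $f$. The case determines which program we choose. The lift property must then be checked at *every* pixel, whatever its surroundings.

All three programs use $H=(r-1)(1-rl)$. For an arbitrary pixel $t$,
$$[t]H=\begin{cases}[p]-[t]&\text{if $p$ is free and $p+r$ is blocked},\\0&\text{otherwise.}\end{cases}$$
If $[t]H=0$, the lift property at $t$ will be immediate. In the checks below, we therefore let $t$ be any pixel with $p$ free and $p+r$ blocked. Then $e\cdot u=e$ whenever $e$ is free, and the sequence $dr$ acts as follows.

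| $z$ | $c$ | $t\cdot dr$ | $p\cdot dr$ |
|---|---|---|---|
| blocked | blocked | $p$ | $p$ |
| free | blocked | $z$ | $p$ |
| blocked | free | $p$ | $c\cdot r$ |
| free | free | $c$ | $c\cdot r$ |

**Case 1: at the given pixel, $e$ is blocked.** Take
$$A=H\,dr^3\,G,\qquad\text{where } G=1-ud+urd.$$
By the table, each of $t\cdot dr^3$ and $p\cdot dr^3$ is one of the following pixels.

- The pixel $z$, with $c$ blocked. Here $[z]G=[z]-[z]+[p]=[p]$.
- The pixel $c$, with $e$ blocked. Here $[c]G=[c]$, because $c\cdot u=c\cdot ur=p$.
- The pixel $p$. If $p+u$ is blocked, then $[p]G=[p]$. Otherwise all three terms have level at least $1$.
- The pixel $e$, with $f$ blocked. Here $[e]G=[e]$.
- A pixel of level at least $2$. Its image under $G$ is supported on levels at least $1$.

Only $c$ contributes on levels at most $0$. That part of $[t]A$ is therefore $[c]$ if $c$ is free and both $z$ and $e$ are blocked, and $0$ otherwise. So $A$ is a $0$-lift of length $10$ that carries the given pixel to $c$.

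**Case 2: at the given pixel, $e$ is free and $f$ is blocked.** Take $A=1+Hw$ with $w=drurl$, so that
$$[t]A=[t]+[p\cdot w]-[t\cdot w].$$
By the table, $t\cdot dru\in\{t,p,p+u\}$ and $p\cdot dru\in\{p,p+u,e\}$. The remaining commands $rl$ map both $t$ and $p$ to $t$. They map $p+u$ to a pixel of level at least $1$, and $e$ to $c$ or $e$.

Thus no term lies below level $0$. The only negative term on level $0$ can be $-[t]$, which is canceled by the first summand. So $A$ is a $0$-lift of length $8$. At the given pixel, $z$, $p+u$, and $f$ are blocked, while $c$ and $e$ are free. Hence $t\cdot w=t$ and $p\cdot w=c$, which gives $[t]A=[c]$.

**Case 3: at the given pixel, $e$ and $f$ are free.** Take
$$A=H\,dr\,(r-1)\,u\,(r-1).$$
The factor $r-1$ annihilates every pixel whose right neighbor is blocked. By the table, $[t]A=0$ unless $c$ and $e$ are both free. If they are, then $[t]H\,dr(r-1)u$ equals
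$$[e\cdot ru]-[e]\quad\text{if $z$ is blocked},\qquad [e\cdot ru]-2[e]+[p]\quad\text{if $z$ is free}.$$
If $f$ is blocked, the last factor annihilates this vector. If $f$ is free, it yields $[e]$ or $2[e]$, plus terms of level at least $2$. So $A$ is a $1$-lift that carries the given pixel to $e$. The lift $Al$ has length $9$ and carries it to $c$. ∎

### 2.2 Following a path

The local moves need not reach every pixel, but they can follow any path at a small offset. We say that $t$ *tracks* $q$ if
$$t\in\{q,\ q-r,\ q-u,\ q-r-u\}$$
and the entire rectangle spanned by $t$ and $q$ is free.

**Lemma 3.** *Let $t$ track $q$, and let $q'\in P$ be adjacent to $q$. Then a lift of length at most $12$ carries $t$ to a pixel $t'$ that tracks $q'$. If $q'=q+l$, we can take $t'\in\{q',q'-u\}$.*

*Proof.* To keep $t'=t$, we use the $0$-lift $1$.

Suppose that $t=q$. If $q'$ is to the right of or above $q$, keep $t'=t$. Otherwise Lemma 1(a) gives $t'=q'$.

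Suppose that $t=q-r$.

- If $q'=q+l$, keep $t'=t$.
- If $q'=q+r$, Lemma 1(b) gives $t'=q$.
- If $q'=q+u$, keep $t'=t$ when $t+u$ is free. Otherwise Lemma 1(c) with $T_1$ gives $t'=q$.
- If $q'=q+d$, Lemma 1(a) gives $t'=t+d$ when that position is free. Otherwise Lemma 2 gives $t'=q'$.

The case $t=q-u$ is the transposed one.

Finally, suppose that $t=q-r-u$. If $q'$ is to the left of or below $q$, keep $t'=t$. Let $q'=q+u$. If $t+2u$ is free, Lemma 1(b) gives $t'=t+u$. Otherwise $t$ is inactive and $t+r$ is active for $T_2$. Then Lemma 1(c) carries $t$ to $t+r$, and Lemma 1(b) carries $t+r$ to $t'=q$, with total length $12$. The case $q'=q+r$ is the transposed one.

In each of the four cases for $t$, a step to the left ends with $t'\in\{q',q'-u\}$. ∎

A *bend* is a pixel $s$ with $s\cdot ru\ne s\cdot ur$. Checking the eight possibilities shows that $s$ is a bend if and only if exactly two of $s+r$, $s+u$, and $s+r+u$ are free. In that case, these two pixels are $s\cdot ru$ and $s\cdot ur$. Bends can be reached exactly.

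**Proposition 4.** *For every pixel $t$ and every bend $s$, a lift of length at most $12D+14$ carries $t$ to $s$.*

*Proof.* The pixel $t$ tracks itself, so we can apply Lemma 3 along any path that starts at $t$.

If $s+r+u$ is free, follow a shortest path to it. One of $s+r$ and $s+u$ is blocked, so we arrive at $s+r+u$ or at the free one of these two. At most two applications of Lemma 1(a) lead to $s$.

Otherwise $s+r$ and $s+u$ are free. Follow a shortest path to $s+r$, and then take a step to the left. We arrive at $s$ or at $s-u$. In the latter case, Lemma 1(b) leads to $s$.

The total length is at most $12(D+1)+2$. ∎

## 3 Isolating two adjacent pixels

An *edge* is a pair of adjacent pixels $p,p'$, and its *dipole* is $\pm([p]-[p'])$. We now turn the completely filled polyomino into a single dipole.

The program $C=ru-ur$ annihilates every pixel that is not a bend. So we steer a lowest particle to a highest bend and then apply $C$. We call this a *sweep*.

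**Lemma 5.** *Suppose that $P$ has a bend. Let $\nu\in\mathbb R^P$ be nonzero and nonnegative on the lowest level of its support. Then there is a program $A$ of length at most $12D+16$ with the following properties.*

*(a) The vector $\nu A$ is nonzero and supported on two consecutive levels.*

*(b) If the support of $\nu$ has only one lowest pixel, then $\nu A$ is a nonzero multiple of $[s]C$ for a single bend $s$.*

*Proof.* Let $m$ be the highest level of a bend, and let $B$ be the set of bends on that level. Choose $s_0\in B$ and a lowest pixel $t$ in the support of $\nu$. Let $A_0$ be the lift from Proposition 4 that carries $t$ to $s_0$, and put $A=A_0C$.

As $A_0$ is an $(m-h(t))$-lift, $\nu A_0$ vanishes below level $m$. Only the lowest pixels of $\nu$ contribute on level $m$. Their contributions there are nonnegative, and that of $t$ is a positive multiple of $[s_0]$. There are no bends above level $m$, so
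$$\nu A=\sum_{s\in B}\lambda_s\,[s]C\qquad\text{with }\lambda_{s_0}>0.$$
If $t$ is the only lowest pixel, all other $\lambda_s$ are zero. This proves (b).

The sum is supported on levels $m+1$ and $m+2$. To see that it is nonzero, let $\kappa(x,y)=x-y$. The vector $[s]C$ is a difference of two of the positions $s+u$, $s+r+u$, $s+r$, whose $\kappa$-values are $\kappa(s)-1$, $\kappa(s)$, $\kappa(s)+1$. Take $s\in B$ with $\lambda_s\neq0$ and $\kappa(s)$ minimal. Then $[s]C$ contains a pixel with $\kappa$-value at most $\kappa(s)$. Distinct pixels on one level differ in $\kappa$ by at least $2$, so no other summand contains that pixel. ∎

Once we have one dipole, we can move it anywhere. A *block* is a $2\times2$ square of positions.

**Lemma 6.** *Suppose that some block has exactly three free positions. Then the dipole of any edge is mapped to the dipole of any other edge by a program of length at most $2D+3$.*

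*Proof.* Let $\delta=[p+a]-[p]$ be a dipole, and let $b\ne a$ be a command with $p+b$ free. There are three possibilities.

- If $b=\bar a$, then $\delta b=[p]-[p+b]$.
- If $b\perp a$ and $p+a+b$ is free, then $\delta b=[p+a+b]-[p+b]$.
- If $b\perp a$ and $p+a+b$ is blocked, then $\delta(1-b)=[p+b]-[p]$.

In each case, call the old and the new edge *linked*. Thus linked edges are consecutive on a line, opposite in a free block, or the two edges of a block with exactly three free positions. This relation is symmetric, and each link is realized by a program of length $1$.

The new edge always contains $p+b$. By following a shortest path, we can therefore connect any edge, by at most $D$ links, to an edge that contains a prescribed pixel.

Let $o$ be the middle pixel of the three free positions in the given block. The two edges of this block are linked, and every other edge at $o$ is collinear with one of them. So any two edges at $o$ are at most three links apart. Routing through $o$ proves the lemma. ∎

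**Theorem 7.** *For every polyomino $P$, the distributions $\mu w$ with $|w|\le45D$ span $\mathbb R^P$.*

*Proof.* Suppose first that no block has exactly three free positions. Then any two maximal row segments that share a vertical adjacency occupy the same columns, so $P$ is a rectangle. We can gather it in a corner with $D$ commands, and move the result to any pixel $p$ with at most $D$ more. This yields every vector $n[p]$.

Now suppose that such a block exists, so $D\ge2$. After reflecting $P$ in a horizontal line if necessary, the blocked position lies in the upper row of the block. The lower left pixel of the block is then a bend. Its lower right pixel is a bend in the *mirrored* setting, in which $l$ and $r$ are exchanged and the level is $y-x$. We proceed in four steps.

**Step 1.** Apply Lemma 5(a) to $\mu$. We obtain a nonzero vector $\nu$ on whose support $x+y$ takes at most two values, which are consecutive.

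**Step 2.** The numbers $x+y$ and $y-x$ have the same parity and together determine a position. Hence $y-x$ is injective on the support of $\nu$, and $\nu$ has a unique lowest pixel in the mirrored setting. Apply the mirrored Lemma 5(b) to $\nu$ or $-\nu$. After scaling, we obtain $[s\cdot lu]-[s\cdot ul]$ for a mirrored bend $s$.

**Step 3.** This vector is a dipole unless its two pixels are $s+l$ and $s+u$. In that case, apply $r,u,r,u,\dots$ until the particle that started at $s+u$ is blocked for the first time. Until then, the other particle follows the same staircase two steps behind, so this last command makes them adjacent. A monotone staircase is a shortest path, so at most $D$ commands are needed. We now have a dipole.

**Step 4.** By Lemma 6, map this dipole to the dipole of any desired edge.

Thus every dipole has the form $\mu A$ for a program $A$ of length at most
$$2(12D+16)+D+(2D+3)=27D+35\le45D.$$
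As $P$ is connected, the dipoles span all vectors with coordinate sum zero. Together with $\mu$, they span $\mathbb R^P$. ∎

## 4 Upper bounds on the length of gathering sequences

We now return to ordinary command sequences. The derivation of the next two statements from Theorem 7 follows Kari [4].

### 4.1 Gaining one pixel at a time

**Proposition 8.** *For every set $S$ with $\emptyset\ne S\subsetneq P$, there is a sequence $w$ of length at most $45D$ with $|w^{-1}(S)|>|S|$.*

*Proof.* Consider the nonzero linear functional
$$\varphi(\nu)=\sum_{p\in S}\nu_p-\frac{|S|}{n}\sum_{p\in P}\nu_p.$$
It satisfies $\varphi(\mu w)=|w^{-1}(S)|-|S|$. By Theorem 7, $\varphi(\mu w)\neq0$ for some $w$ of length at most $45D$. Let $aw'$ be the shortest suffix of $w$ with this property, where $a$ is a single command. Then $\varphi(\mu w')=0$.

Applied to $\mu$, a command transfers one unit of mass from one end of each maximal row or column segment in its direction to the other end. The opposite command makes the reverse transfer. Hence $\mu a+\mu\bar a=2\mu$, and
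$$\varphi(\mu aw')+\varphi(\mu\bar aw')=2\varphi(\mu w')=0.$$
The first summand is nonzero, so one of the two is positive. ∎

The order of this bound cannot be improved. If $P$ is a straight corridor and $S$ is a middle pixel, the preimage of $S$ is a single pixel for every sequence of length at most $\lfloor D/2\rfloor$.

**Theorem 9.** *For every polyomino $P$ and every $q\in P$, a sequence of at most $45(n-1)D$ commands gathers $P$ at $q$. It can be computed in time polynomial in $n$.*

*Proof.* Start with the empty sequence $W$. While $S=W^{-1}(\{q\})$ is not all of $P$, take $w$ from Proposition 8 and replace $W$ by $wW$. Since $(wW)^{-1}(\{q\})=w^{-1}(S)$, each round increases $|S|$. There are at most $n-1$ rounds.

For the algorithm, first compute a basis of distributions by breadth-first search from the empty sequence. Keep a sequence $w$ if $\mu w$ is linearly independent of the distributions kept so far, and in that case enqueue $wr,wu,wl,wd$. By induction on $j$, the kept sequences of length at most $j$ yield the same span as all sequences of length at most $j$. By Theorem 7, we keep $n$ sequences, each of length at most $45D$. This takes $\mathcal O(n)$ rank computations on integer matrices with entries at most $n$.

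In each round, $\varphi$ is nonzero on one of these $n$ distributions. Scanning the suffixes of its sequence, as in the proof of Proposition 8, gives the required $w$. ∎

The sequence does not depend on the initial positions of the particles. In particular, it localizes a sensorless robot in a known polyomino within $\mathcal O(nD)\subseteq\mathcal O(D^3)$ steps.

### 4.2 Polyominoes with few corners

If $P$ has large open areas and few corners, $nD$ can exceed $kD^2$. For this range, we alternate two strategies of Becker et al. [1]: moving a particle to an extreme pixel, and pushing all particles into corners.

**Proposition 10.** *Every polyomino with $k$ convex corners can be gathered at any prescribed pixel with $\mathcal O(k^2D)$ commands.*

*Proof.* Call a pixel a *peak* if its right and upper neighbors are blocked. There are at most $k$ peaks. As in [1], the sequence $(ru)^D$ moves every particle to a peak, because each repetition advances any other particle along a monotone path.

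Let $\theta(x,y)=x+\sqrt2\,y$, and let $q$ be the unique pixel that maximizes $\theta$. It is a peak. Give horizontal steps weight $1$ and vertical steps weight $\sqrt2$. The *descent* of a walk is the total weight of its steps in directions $l$ and $d$. Let $g(p)$ be the minimum descent of a walk from $p$ to $q$. The weight of such a walk is twice its descent plus $\theta(q)-\theta(p)$. So a walk of minimum descent has minimum weight, and hence at most $\sqrt2D$ steps.

Move one particle to $q$ and apply $(ru)^D$. At most $k$ pixels remain occupied. Consider a particle at $q$ and another at a peak $p\ne q$. A *round* moves the latter to $q$ along a walk of descent $g(p)$ and then applies $(ru)^D$. It has length at most $4D$.

During the round, the particle from $q$ moves to a peak $p'$ along a walk of descent at most $g(p)$. Reversing that walk gives
$$g(p')\le g(p)-\bigl(\theta(q)-\theta(p')\bigr).$$
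So either $p'=q$ and the pair has merged, or the pair now occupies $q$ and $p'$ with $g(p')<g(p)$. No peak repeats, and the pair merges within $k$ rounds.

After each round, $q$ is occupied and all particles lie on peaks. Thus at most $k^2$ rounds gather the swarm at $q$, and at most $D$ further commands take it to the target. ∎

Theorem 9 and Proposition 10 together give the following.

**Corollary 11.** *Every polyomino with $n$ pixels, $k$ convex corners, and diameter $D$ can be gathered at any prescribed pixel with $\mathcal O(D\min\{n,k^2\})$ commands.*

Since $\min\{n,k^2\}\le k\sqrt n\le k(D+1)$ and $D<n$, this bound implies both $\mathcal O(kD^2)$ and $\mathcal O(n^2)$.

## 5 Conclusions

A completely filled planar polyomino can be gathered with $\mathcal O(D)$ commands per pixel, regardless of its holes. Up to a constant factor, this is the guarantee obtained by steering the particles one by one to a target that absorbs them [5], although our target holds nothing in place.

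We have not determined the true worst-case length. Proposition 8 is tight for a single round, but we know of no polyomino that needs $\Omega(nD)$ commands in total. In terms of $n$ alone, our bound is still quadratic. Improving it by the present method would require showing that most rounds are short, or that a long round can gain many pixels.

Our local moves are specific to the plane. The argument of Section 4.1 does not depend on the dimension, so a version of Theorem 7 for polycubes would give the $\mathcal O(nD)$ bound in three dimensions as well.
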